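\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ba}{\boldsymbol{\alpha}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Correlations of characteristic polynomials of products]{Correlations of characteristic polynomials of products of Wigner matrices: a finite-$N$ formula and the fourth cumulant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Averages of characteristic polynomials, products of random matrices, independent entries, spherical functions, universality.}

\begin{abstract}
Akemann, G\"otze and Neuschel showed that the average characteristic polynomial of a hermitised product of $M$ matrices of size $N\times N$ with independent entries equals that of Ginibre matrices. We extend this to the average of any fixed number $k$ of characteristic polynomials. The entries are real, or complex with $\E x^2=0$, and have mean zero, variance one and bounded moments of order $2k$. At finite $N$ the average differs from the Ginibre one by the insertion of one symmetric polynomial $R$ in $k$ variables. For large $N$ and all $M$ we prove that $\log R(u)=M\kappa\sum_{a<b}u_au_b+O(M/N)$ on bounded complex sets, where $\kappa$ is the mean fourth cumulant. This gives universal limits, up to explicit cumulant factors, at both edges for fixed $M$ and in the bulk for even $k$ and $M=o(N)$. It also gives the bulk limit for $M$ proportional to $N$, and the moment Lyapunov exponents of fixed even order up to $O(1/N)$. For complex entries and fixed $M$ we compare $k$ conjugate pairs of characteristic polynomials of the product itself with the Ginibre case, uniformly in the whole plane.
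\end{abstract}

\maketitle

\section{Introduction and Main Results}

A product of characteristic polynomials is a polynomial in the matrix entries, and yet its average resolves the spectrum on the scale of single eigenvalues. For the classical invariant ensembles such averages are known exactly, and their local limits are built from the sine and Airy kernels or their analogues in the other symmetry classes \cite{BH,DL}. They are therefore a natural test of universality.

For one matrix with independent entries much is known. The average of a single characteristic polynomial is the Gaussian one \cite{FG}. For two polynomials the local limits are the Gaussian ones up to a factor containing the fourth cumulant, see G\"otze and K\"osters \cite{GK} and K\"osters \cite{Ko}. Shcherbina \cite{Sh} proved this for any even number of polynomials of a complex sample covariance matrix with symmetrically and identically distributed entries. For non-Hermitian matrices, Afanasiev \cite{Af} treated bulk points at microscopic distance, and Cipolloni and Landon \cite{CL} treated real powers at mesoscopically separated bulk points.

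For products of non-Gaussian matrices, local universality of eigenvalues is known for a fixed number of factors under four matching moments \cite{KOV}, and the global law of singular values is known for a growing number of factors \cite{HJ}. Their characteristic polynomials were studied by Akemann, G\"otze and Neuschel \cite{AGN}. These authors found exact agreement with the Gaussian case for averages in which each factor and its adjoint occur once, and pointed out that their argument stops there. We remove this restriction, with an error term that is uniform in the number of factors.

As in \cite{AGN}, a Wigner matrix is a square matrix with independent entries and no symmetry. Fix an integer $k\ge2$ and a constant $K$. Let $Y=X_1\cdots X_M$, where the $X_m$ have size $N\times N$ and all their entries are independent, with
\begin{equation}\label{ass}
\E x^{(m)}_{ij}=0,\qquad \E|x^{(m)}_{ij}|^2=1,\qquad \E|x^{(m)}_{ij}|^{2k}\le K .
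\end{equation}
The entries are either all real ($\beta=1$), or all complex with $\E(x^{(m)}_{ij})^2=0$ ($\beta=2$). They need not be identically distributed, and other variances $\sigma_m^2$ only rescale $Y$. These assumptions are in force throughout. Put
\[
\tau=\frac2\beta,\qquad
\kappa_m=\frac1{N^2}\sum_{i,j}\Big(\E|x^{(m)}_{ij}|^4-1-\tau\Big),\qquad
\kappa=\frac1M\sum_{m=1}^M\kappa_m ,
\]
and write $e_2(u)=\sum_{a<b}u_au_b$ and $V(u)=\prod_{a<b}(u_b-u_a)$. Our main object is
\[
F(x)=\E\prod_{a=1}^k\det[x_aI_N-Y^*Y].
\]
Since $(\Tr Y^*Y)^k$ is a coefficient of the product up to sign, moments of order $2k$ are needed for $F$ to exist.

For a single determinant, \cite[Theorem 1.1]{AGN} states that the average is the polynomial $p^{(M)}_N$ found in \cite{AIK} for Ginibre matrices, where
\[
p_n^{(M)}(x)=\sum_{j=0}^n\pi_jx^j,\qquad \pi_j=\frac{(-1)^{n-j}(n!)^{M+1}}{(n-j)!\,(j!)^{M+1}} .
\]
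From now on $n=N+\tau(k-1)$. With $k$ determinants the monomial $x^j$ is replaced by a spherical function. Let $U$ be Haar distributed in $U(k)$ if $\beta=2$, and in the quaternion unitary group $Sp(k)$ if $\beta=1$. For $x_a>0$ let $t_1,\dots,t_k$ be the squared diagonal entries of the lower Cholesky factor of $U\diag(x)U^*$. For $\zeta\in\mathbb C^k$ set
\begin{equation}\label{Phi}
\Phi_\zeta(x)=\int\prod_{b=1}^kt_b^{\zeta_b-\tau(k-b)}\,dU,\qquad
\mathcal D(\zeta)=V(\zeta)^2\prod_{a<b}\big((\zeta_a-\zeta_b)^2-1\big)^{\tau-1}.
\end{equation}
Both are symmetric in $\zeta$. If $j\in\mathbb N_0^k$ and $\mathcal D(j)\ne0$, then $\Phi_j$ is a Jack polynomial, normalised to be $1$ at $(1,\dots,1)$. For Ginibre factors, classical zonal polynomial identities, recalled in Section 2, give
\begin{equation}\label{Gin}
F(x)=c\sum_{j\in\{0,\dots,n\}^k}\mathcal D(j)\,\Phi_j(x)\,\pi_{j_1}\cdots\pi_{j_k},
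\end{equation}
where $c$ makes the coefficient of $(x_1\cdots x_k)^N$ equal to one. For Wigner factors the law of the entries enters through a single polynomial.

\begin{theorem}\label{T1}
For all $N$ and $M$ there is a symmetric polynomial $R$ in $k$ variables with the following two properties. First, with $c$ as in \eqref{Gin},
\begin{equation}\label{main}
F(x)=c\sum_{j\in\{0,\dots,n\}^k}R\Big(1-\frac{j_1}N,\dots,1-\frac{j_k}N\Big)\mathcal D(j)\,\Phi_j(x)\,\pi_{j_1}\cdots\pi_{j_k}.
\end{equation}
Second, for each $A>0$ there are $C$ and $N_0$, depending only on $k,K,A$, such that for $N\ge N_0$ and every $M\ge1$,
\begin{equation}\label{est}
R(u)=\exp\big(M\kappa\, e_2(u)+\varepsilon(u)\big),\qquad|\varepsilon(u)|\le C\frac MN,
\end{equation}
with $\varepsilon$ holomorphic, on the polydisc $|u_1|,\dots,|u_k|\le A$.
\end{theorem}

Our construction of $R$ also applies to $k=1$. It then gives $R=1$, so that \eqref{main} becomes $F=p_N^{(M)}$. For $\beta=2$ we have $\Phi_j(x)=\mathrm{const}\cdot\det[x_a^{j_b}]/(V(j)V(x))$, and with $D_a=x_a\partial/\partial x_a$ the identity reads
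\[
F(x)=\frac{\mathrm{const}}{V(x)}\,R\Big(1-\frac{D_1}N,\dots,1-\frac{D_k}N\Big)\det\Big[D_a^{b-1}p^{(M)}_{N+k-1}(x_a)\Big]_{a,b=1}^k .
\]
Some polynomial satisfying \eqref{main} exists by interpolation, so the substance of the theorem is \eqref{est}. It matters that $u$ is allowed to be complex. Inside the spectrum the sum \eqref{main} has exponentially large cancellations for fixed $M$, and an estimate of its individual terms would say nothing about $F$.

Next we consider the eigenvalues of $Y$ itself, for $\beta=2$. Let
\[
\mathcal F(z,w)=\E\prod_{a=1}^k\det[z_aI_N-Y]\,\overline{\det[w_aI_N-Y]}.
\]
For Ginibre factors this average is, by \cite{AV,AB},
\[
\mathcal F^G(z,w)=\frac{\prod_{a}((N+a-1)!)^M}{V(z)V(\bar w)}\det\bigg[\sum_{j=0}^{N+k-1}\frac{(z_a\bar w_b)^j}{(j!)^M}\bigg]_{a,b=1}^k .
\]
For one conjugate pair, $\mathcal F=\mathcal F^G$ by \cite[Theorem 1.2]{AGN}.

\begin{theorem}\label{T2}
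Let $\beta=2$. There are $C$ and $N_0$, depending only on $k,K,M$, such that for $N\ge N_0$ and all $z,w\in\mathbb C^k$,
\[
\big|\mathcal F(z,w)-e^{M\kappa\, e_2(q)}\mathcal F^G(z,w)\big|\le C\sqrt{\frac{\log N}N}\sqrt{\mathcal F^G(z,z)\,\mathcal F^G(w,w)},
\]
where $q_a=\max\{0,1-|z_a|^{2/M}/N\}$.
\end{theorem}

For $w=z$ this determines $\E\prod_a|\det[z_aI_N-Y]|^2$ up to a vanishing relative error. The points may lie in the bulk, at the edge, at the origin or outside the spectrum, at any mutual distances. For $M=1$ the cumulant factor is the one found in the regimes of \cite{Af} and \cite{CL}.

We now state the local limits that follow from Theorem \ref{T1}. As in \cite{Ne,LWZ}, the spectrum is parametrised by the closed curve
\begin{equation}\label{curve}
t(\varphi)=e^{i\varphi}\,\frac{\sin((M+1)\varphi)}{\sin(M\varphi)},\qquad|\varphi|\le\frac\pi{M+1}.
\end{equation}
For $0<y\le1+1/M$ it contains exactly one point $v=y+i\eta$ with $\eta\ge0$. We put $x_0=N^Mv^{M+1}/(v-1)$, which is positive. With $U$ as in \eqref{Phi}, let
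\[
H(s,\xi)=\int\exp\Big(\sum_{b}s_b\,(U\diag(\xi)U^*)_{bb}\Big)dU .
\]

\begin{theorem}\label{T3}
Let $N\to\infty$ with $k,K,y$ fixed. The following hold uniformly for $\xi$ in compact subsets of $\mathbb R^k$. The constants $c_N\ne0$ do not depend on $\xi$, and in {\rm(a)--(c)} they do not depend on the law of the entries.

{\rm(a) Bulk.} Let $k=2\ell$. Let $M$ be fixed and $0<y<1+1/M$, or let $M\to\infty$, $M/N\to0$ and $0<y<1$. For $x_a=x_0e^{\pi\xi_a/(N\eta)}$,
\[
F(x)=c_N\,e^{M\kappa[\ell(\ell-1)\re((1-v)^2)+\ell^2|1-v|^2]}\,e^{\frac{\pi y}\eta\sum_a\xi_a}\big(H(i\pi\sigma,\xi)+o(1)\big),
\]
where $\sigma$ has $\ell$ entries $1$ and $\ell$ entries $-1$.

{\rm(b) Soft edge.} Let $M$ be fixed, $v=1+1/M$ and $\delta=M^{-1}(2(M+1)/N)^{1/3}$. For $x_a=x_0e^{\xi_a/(N\delta)}$,
\[
F(x)=c_N\,e^{\binom k2\kappa/M}e^{\frac v\delta\sum_a\xi_a}\Big(\int V(s)^{2\tau}H(s,\xi)\,e^{-\sum_as_a^3/3}\,ds+o(1)\Big),
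\]
where each $s_a$ runs from $\infty e^{-2\pi i/3}$ to $\infty e^{2\pi i/3}$.

{\rm(c) Hard edge.} Let $M$ be fixed. For $x_a=\xi_a/N$,
\[
F(x)=c_N\,e^{\binom k2M\kappa}\Big(\sum_{j\in\mathbb N_0^k}\mathcal D(j)\Phi_j(\xi)\prod_a\frac{(-1)^{j_a}}{(j_a!)^{M+1}}+o(1)\Big).
\]

{\rm(d) Critical bulk.} Let $M/N\to\gamma\in(0,\infty)$, $0<y<1$ and $j_0=\lfloor yN\rfloor$. Put $x_*=(j_0+\frac12)^{M+1}/(N-j_0)$. For $x_a=x_*e^{\gamma\kappa(k-1)(1-y)+\xi_a}$,
\[
F(x)=c_N\,e^{j_0\sum_a\xi_a}\Big(\sum_{l\in\mathbb Z^k}\mathcal D(l)\Phi_l(e^\xi)\prod_a(-1)^{l_a}e^{-\gamma l_a^2/(2y)}+o(1)\Big).
\]
\end{theorem}

For $\beta=2$ the limit in (a) is the familiar sine kernel expression \cite{BH,Sh}, a constant multiple of
\[
\frac{1}{V(\xi_1,\dots,\xi_\ell)V(\xi_{\ell+1},\dots,\xi_{2\ell})}\det\Big[\frac{\sin\pi(\xi_a-\xi_{\ell+b})}{\pi(\xi_a-\xi_{\ell+b})}\Big]_{a,b=1}^\ell .
\]
At $M=1$ the cumulant factor in (a) agrees with the square case of \cite[Theorem 1]{Sh}. Here the entries need not be symmetric or identically distributed. The regime of (d) is the one in which Ginibre products pass from sine kernel statistics to a rigid spectrum \cite{ABK,LWW}. In it the cumulant shifts the arguments instead of only multiplying $F$.

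Finally, \eqref{est} allows $M\to\infty$ at fixed $N$. Let $\|\wedge^rY\|$ be the product of the $r$ largest singular values of $Y$.

\begin{theorem}\label{T4}
Let the matrices $X_m$ be identically distributed, $N\ge N_0(k,K)$ and $N\ge r_1\ge\dots\ge r_k\ge0$. Then
\[
\lim_{M\to\infty}\frac1M\log\E\prod_{a=1}^k\|\wedge^{r_a}Y\|^2=\sum_{a=1}^k\sum_{j=N-r_a+1}^N\log\big(j+\tau(a-1)\big)+\frac{\kappa\, e_2(r)}{N^2}+O\Big(\frac1N\Big),
\]
with a constant depending only on $k$ and $K$.
\end{theorem}

The terms with $a=1$ are the growth rates $\log j$ of the zeros in \cite[Theorem 1.3]{AGN}. When $r_1,r_2$ are of order $N$, these moment Lyapunov exponents depend on the fourth cumulant at order one. We do not treat rectangular factors, ratios of characteristic polynomials, or the real case of Theorem \ref{T2}.

\section{Finite-$N$ comparison of Wigner and Ginibre matrices:\\ Proof of Theorems \ref{T1} and \ref{T2}}

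We expand in spherical polynomials, as is done for invariant ensembles in \cite{FR,SS}. For invariant factors their averages are multiplicative, cf.\ \cite{KK}. We show that multiplicativity fails only by $O(1/N)$ per factor, and that the errors are polynomials of controlled degree in the label of the spherical polynomial. Constants $C$ depend only on $k,K,A$ unless stated otherwise.

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, let $\mathcal U$ be $O(N)$ or $U(N)$ with Haar probability measure $dO$, and let $G,G_m$ be independent Ginibre matrices over $\mathbb F$. For a partition $\nu$, let $\Delta_\nu(S)$ be the product of the leading principal minors of $S$ whose orders are the column lengths of $\nu$. For lower triangular $\Lambda$ we have $\Delta_\nu(\Lambda\Lambda^*)=\prod_i|\Lambda_{ii}|^{2\nu_i}$, which defines $\Delta_\nu$ on positive matrices for all $\nu\in\mathbb R^N$. Put $\phi_\nu(S)=\int\Delta_\nu(OSO^*)\,dO$.

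In the Bartlett decomposition $G=\Lambda O$ the entries of $\Lambda$ are independent and Gaussian below the diagonal, and $\Lambda_{ii}^2/\tau$ is Gamma distributed with shape $(N-i+1)/\tau$. Hence, if $Z$ has $N$ independent centred Gaussian columns of covariance $\Sigma$,
\begin{equation}\label{gnu}
\E\Delta_\nu(ZZ^*)=g_\nu\Delta_\nu(\Sigma),\qquad g_\nu=\prod_{i}\prod_{a=1}^{\nu_i}\big(N-i+1+\tau(a-1)\big).
\end{equation}
We use two classical facts.
\begin{enumerate}
\item[(S1)] $\phi_\nu$ is a symmetric function of the numbers $\nu_i-i/\tau$ \cite[Chapter XIV]{FK}.
\item[(S2)] The polynomials on self-adjoint $p\times p$ matrices over $\mathbb F$ are the direct sum of the spaces $\mathcal P_\nu=\operatorname{span}\{\Omega\mapsto\Delta_\nu(Q\Omega Q^*):Q\in GL_p(\mathbb F)\}$, over partitions with at most $p$ rows. These spaces are irreducible and pairwise inequivalent under $GL_p(\mathbb F)$. They are orthogonal in $L^2(\mathcal S)$, where $\mathcal S$ is the compact homogeneous space of unitary ($\beta=2$) or symmetric unitary ($\beta=1$) matrices, with its invariant probability measure \cite[Chapter XI]{FK}.
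\end{enumerate}

From now on $\lambda$ is a partition with column lengths $N\ge r_1\ge\dots\ge r_k\ge0$, and
\[
j_a=N-r_a+\tau(a-1),\qquad u^\lambda_a=1-j_a/N .
\]
The first lemma controls large shifts of low rank. Set
\[
\Psi(B)=g_\lambda^{-1}\,\E\Delta_\lambda\big((G+\sqrt NB)(G+\sqrt NB)^*\big).
\]

\begin{lemma}\label{shift}
If $B$ has rank at most $p$, $1\le p\le N$, and $\|B\|\le2k$, then
\[
|\Psi(B)-\Delta_\lambda(I+BB^*)|\le C^p/N .
\]
In particular $\Psi(B)\le C^p$.
\end{lemma}

\begin{proof}
Write $B=QZ_0$ with $Q$ of size $N\times p$ and $Z_0Z_0^*=I_p$. The polynomial $Z\mapsto\Psi(QZ)$ is invariant under $Z\mapsto ZO$. It therefore equals $\psi(ZZ^*)$ for a polynomial $\psi$, and $\Psi(B)=\psi(I_p)$.

Let $Z$ be independent of $G$, with independent Gaussian columns of covariance $\Omega/N$. The columns of $G+\sqrt NQZ$ have covariance $I+Q\Omega Q^*$, so \eqref{gnu} gives
\[
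\E\psi(ZZ^*)=f(\Omega):=\Delta_\lambda(I+Q\Omega Q^*)=\prod_{a=1}^k\det[I_p+\Omega Q_a^*Q_a],
\]
where $Q_a$ consists of the first $r_a$ rows of $Q$. By \eqref{gnu} again, the map $\psi\mapsto f$ acts on $\mathcal P_\nu$ as multiplication by $g_\nu N^{-|\nu|}$. The components thus satisfy $\psi_\nu=N^{|\nu|}g_\nu^{-1}f_\nu$.

The polynomial $f$ lies in the span $\mathcal V$ of products of $k$ minors of $\Omega$, of any orders. This space is invariant and has dimension at most $4^{kp}$. By (S2) it is a sum of spaces $\mathcal P_\nu$. These have $\nu_1\le k$, because $\Delta_\nu$ has degree $\nu_1$ in $\Omega_{11}$. For such $\nu$,
\[
|N^{|\nu|}g_\nu^{-1}-1|\le C^p/N .
\]
Indeed, if $p\le N/2$, then $N^{|\nu|}/g_\nu$ is a product of at most $kp$ factors, each at most $2$ and within $Cp/N$ of $1$. If $p>N/2$, use $g_\nu\ge(N/e)^{|\nu|}$.

Since $\mathcal S$ is homogeneous, evaluation at $I_p$ has norm $\sqrt{\dim\mathcal V}$ on $\mathcal V\subset L^2(\mathcal S)$. Also $|f|\le(1+4k^2)^{kp}$ on $\mathcal S$. Orthogonality now gives $|\psi(I_p)-f(I_p)|\le2^{kp}\|\psi-f\|_{L^2}\le C^p/N$.
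\end{proof}

We introduce transfer operators. Let $\mathcal H_\lambda$ be the complex span of the functions $Z\mapsto\Delta_\lambda(ZSZ^*)$ on $\mathbb F^{N\times N}$, with $S$ self-adjoint. Let $h_0(Z)=\Delta_\lambda(ZZ^*)$ and $\|h\|=\max_{\mathcal U}|h|$. For lower triangular $\Lambda$ we have $h(\Lambda O)=h_0(\Lambda)h(O)$. Hence $|h|\le\|h\|h_0$ everywhere, and $\|\cdot\|$ is a norm. Define
\[
(\rho(X)h)(Z)=h(ZX),\qquad \Pi=\int\rho(O)\,dO,\qquad\langle T\rangle=\int(Th_0)(O)\,dO .
\]
The map $\rho$ is multiplicative, $\rho(O)$ is an isometry, and $\Pi h=(\int h\,dO)h_0$. Consequently
\[
|\langle T\rangle|\le\|T\|,\quad\langle T\Pi T'\rangle=\langle T\rangle\langle T'\rangle,\quad\langle\rho(Y)\rangle=\phi_\lambda(YY^*),\quad\E\rho(G)=g_\lambda\Pi .
\]
Now expand
\[
T(B):=g_\lambda^{-1}\E\rho(G+\sqrt NB)=\sum_\alpha B^\alpha T_\alpha ,
\]
where $B^\alpha$ runs over monomials, of degree $|\alpha|$, in the entries of $B$ and, for $\beta=2$, their conjugates. Invariance of $G$ gives
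\begin{equation}\label{cov}
T(OBO')=\rho(O)T(B)\rho(O').
\end{equation}
Let $H_\alpha$ be the Hermite polynomial defined by $\E H_\alpha(G+B)=B^\alpha$. Gaussian smoothing is injective on polynomials, so $g_\lambda^{-1}\rho(X)=\sum_\alpha H_\alpha(X)N^{-|\alpha|/2}T_\alpha$. Therefore
\begin{equation}\label{herm}
g_\lambda^{-1}\E\rho(X_m)=\sum_\alpha c^{(m)}_\alpha N^{-|\alpha|/2}T_\alpha,\qquad c^{(m)}_\alpha=\E H_\alpha(X_m).
\end{equation}
By the Cauchy--Binet formula, $\rho(X)$ has degree at most $2k$ in each row and each column of $X$. Only monomials with this property occur. For them $c^{(m)}_\alpha$ factorises over the entries, and $|c^{(m)}_\alpha|\le C^{|\alpha|}$. An entry of degree $1$ or $2$ gives the factor $0$. An entry with monomial $|b_{ij}|^4$ gives the factor $\E|x^{(m)}_{ij}|^4-1-\tau$.

\begin{lemma}\label{coef}
We have $\|T_\alpha\|\le C^{|\alpha|}$. Suppose further that $\alpha$ involves $p$ entries $b_1,\dots,b_p$ in distinct rows and columns, each with degree four. Then $\langle T_\alpha\rangle=e_2(u^\lambda)^p+O(C^p/N)$ if $B^\alpha=\prod_i|b_i|^4$, and $\langle T_\alpha\rangle=O(C^p/N)$ otherwise.
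\end{lemma}

\begin{proof}
Consider a vector-valued polynomial in $p$ variables $b_i\in\mathbb F$ and their conjugates, of degree at most $2k$ in each. Its coefficients are bounded by $C^p$ times its maximum over $|b_i|\le1$, by equivalence of norms in one variable at a time.

Let $B$ be supported on the entries of $\alpha$, with entries of modulus at most one. Then $B$ has rank at most $|\alpha|$ and $\|B\|\le2k$. Lemma \ref{shift} gives
\begin{equation}\label{TB}
\|T(B)\|\le\max_O\Psi(OB)\le C^{\operatorname{rank}B},
\end{equation}
and the first claim follows.

For the second claim let $\Omega=\diag(|b_i|^2)$. By the same lemma,
\[
\langle T(B)\rangle=\int\Psi(OB)\,dO=\E\prod_{a=1}^k\det[I_p+\Omega P_a]+O(C^p/N),
\]
where $P_a$ is a $p\times p$ corner of a uniformly distributed projection of rank $r_a$. We have $\E P_a=(r_a/N)I_p$, and each entry of $P_a$ has variance at most $1/N$. Expand the product around the means. The linear term has mean zero, and by Cauchy's estimate the remainder is at most $C^p\max_a\|P_a-\E P_a\|^2$. As $r_a/N=u_a^\lambda+O(1/N)$, we obtain
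\[
\langle T(B)\rangle=\prod_{i=1}^p\prod_{a=1}^k(1+u_a^\lambda|b_i|^2)+O(C^p/N).
\]
It remains to compare coefficients.
\end{proof}

The next lemma lets us insert a Haar rotation between two factors.

\begin{lemma}\label{rot}
Let $E,E'$ be orthogonal subspaces of $\mathbb F^N$ of dimensions $p,p'$. Let $J$ map $\mathcal U$ to a normed space. Suppose that $J(O)$ is a polynomial of degree at most $d$ in the real coordinates of $O|_{E'}$, and that $J(O'O)=J(O)$ whenever $O'$ fixes $E$ pointwise. Then
\[
\Big\|J(I)-\int J(O)\,dO\Big\|\le\frac{2d^2pp'}N\max\|J\| .
\]
\end{lemma}

\begin{proof}
Let $P_E$ be the projection onto $E$. The singular value decomposition of $P_EO|_{E'}$ gives an orthonormal basis $f_i$ of $E'$ with
\[
Of_i=a_i\sin\theta_i+b_i\cos\theta_i,\qquad0\le\theta_i\le\pi/2 .
\]
Here the $b_i\in E^\perp$ are orthonormal, and so are the $a_i\in E$ with $\theta_i\neq0$. For real $t$ let $O_t\in\mathcal U$ act on $E'$ by the same formula with angles $t\theta_i$.

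The function $t\mapsto J(O_t)$ is a trigonometric sum with frequencies at most $d\max\theta_i$, and it is bounded by $\max\|J\|$. Bernstein's inequality, applied twice, gives
\[
\big\|\tfrac12(J(O_1)+J(O_{-1}))-J(O_0)\big\|\le\tfrac12d^2\max_i\theta_i^2\,\max\|J\| .
\]
We may choose $O_0$ to fix $E$, so that $J(O_0)=J(I)$. We may also take $O_1=O$ and $O_{-1}=(I-2P_E)O$, both Haar distributed when $O$ is. Finally $\max\theta_i^2\le\frac{\pi^2}4\sum_i\sin^2\theta_i$, and the last sum has mean $pp'/N$.
\end{proof}

Suppose that no column index of $\alpha$ is a row index of $\alpha'$. Let $E$ and $E'$ be the coordinate subspaces of these two index sets. By \eqref{cov}, Lemma \ref{rot} applies to $J(O)=T_\alpha\rho(O)T_{\alpha'}$ with $d=|\alpha'|$. It gives
\begin{equation}\label{dec}
\|T_\alpha(1-\Pi)T_{\alpha'}\|\le C^{|\alpha|+|\alpha'|}/N .
\end{equation}

The following two lemmas carry such bounds from the points $u^\lambda$ to complex $u$. For $\ba=(\alpha_1,\dots,\alpha_L)$ write $|\ba|=\sum_m|\alpha_m|$. The first proof combines the successive triangular decomposition familiar from Lyapunov exponents, cf.\ \cite{New}, with the transposition of shifted symmetric polynomials, cf.\ \cite{OO}.

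\begin{lemma}\label{poly}
There is a symmetric polynomial $P$ of degree at most $|\ba|/2$ such that $\langle T_{\alpha_1}\cdots T_{\alpha_L}\rangle=P(u^\lambda)$ for all $\lambda$.
\end{lemma}

\begin{proof}
Let $Z=G_1\cdots G_L$. Gaussian integration by parts gives
\[
g_\lambda^L\langle T_{\alpha_1}\cdots T_{\alpha_L}\rangle=\E\big[w(G_1,\dots,G_L)\,\phi_\lambda(ZZ^*)\big],
\]
where $w$ is a polynomial of degree at most $|\ba|$ that does not depend on $\lambda$. By averaging we may assume that $w$ is invariant under all substitutions $G_m\mapsto O_{m-1}G_mO_m^*$. Then $\phi_\lambda$ may be replaced by $\Delta_\lambda$.

Put $O_0=I$ and decompose successively $O_{m-1}G_m=\Lambda_mO_m$. The $\Lambda_m$ are independent Bartlett factors. For every $\nu\in[0,\infty)^N$,
\[
\E\big[w\,\phi_\nu(ZZ^*)\big]=\E\Big[w(\Lambda_1,\dots,\Lambda_L)\prod_{m,i}(\Lambda_m)_{ii}^{2\nu_i}\Big].
\]
Integrate $w$ over the off-diagonal entries. By invariance under diagonal sign matrices, the result is even in each diagonal entry. The moments of the Gamma distribution therefore show that the right-hand side equals $(\E\phi_\nu(GG^*))^LQ(\nu)$, where $Q$ is a polynomial of degree at most $|\ba|/2$.

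By (S1), $Q$ is symmetric in the $\nu_i-i/\tau$. Thus it is a polynomial in their power sums, of weighted degree at most $|\ba|/2$. Choose a polynomial $f_q$ of degree $q$ with $f_q(s)-f_q(s+1/\tau)=s^q-(s-1)^q$. Summing this identity at $s=a-i/\tau$ over the boxes $(i,a)$ of $\lambda$ gives
\[
\sum_{i=1}^N\big[(\lambda_i-i/\tau)^q-(-i/\tau)^q\big]=\sum_{a=1}^k\big[f_q(a-r_a/\tau)-f_q(a)\big].
\]
Since $a-r_a/\tau=1-Nu_a^\lambda/\tau$, the $q$th power sum is a symmetric polynomial of degree $q$ in $u^\lambda$.
\end{proof}

Write $\|P\|_A$ for the maximum of $|P|$ on the polydisc of radius $A$.

\begin{lemma}\label{extra}
Let $P$ be a symmetric polynomial of degree at most $d$. There is a symmetric polynomial $\tilde P$ that agrees with $P$ at all points $u^\lambda$ and satisfies $\|\tilde P\|_A\le C^d\max_\lambda|P(u^\lambda)|$ for every $A$. If $d\le N/k$, one can take $\tilde P=P$.
\end{lemma}

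\begin{proof}
Let $d\ge1$. Take $d+1$ equidistant nodes in $[-2k,1]$ with spacing at least $1/(2kd)$. On $|u|\le A$ the moduli of their Lagrange polynomials sum to at most $(A+2k)^d(4kd)^d/d!\le C^d$.

If $d\le N/k$, put $h=\lfloor N/(kd)\rfloor$. All choices $r_a=((k-a)d+i_a)h$ with $0\le i_a\le d$ define partitions $\lambda$. Interpolation on this product grid proves the bound for $P$.

If $d>N/k$, use the grid $(N^{-1}\{-2k,\dots,N\})^k$, which contains all $u^\lambda$. Let $\tilde P$ interpolate $P$ at the permutations of the $u^\lambda$, and $0$ at the other grid points. It is symmetric, and its degree in each variable is at most $N+2k\le3kd$. The same estimate applies.
\end{proof}

We view $\ba$ as a weighted graph on layers $0,\dots,L$, each with $N$ vertices. An entry $(i,j)$ of $\alpha_m$ is an edge from vertex $i$ of layer $m-1$ to vertex $j$ of layer $m$, and its weight is its degree in $\alpha_m$. The degree of a vertex is the total weight at it. Call $\ba$ \emph{admissible} if all weights lie between $3$ and $2k$, and all vertex degrees are even and at most $4k$. Its excess is
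\[
\ex(\ba)=\sum_{\deg v>0}\Big(\frac{\deg v}4-1\Big)=\frac{|\ba|}2-\#\{v:\deg v>0\}.
\]
Each term is nonnegative, and a vertex on two edges contributes at least $1/2$. So the excess vanishes exactly for \emph{matchings}, by which we mean disjoint edges of weight four. The excess is an integer, since $|\ba|$ is the sum of the degrees in the even layers. Related counts underlie the formulas for moments of a single determinant \cite{BLP}.

\begin{lemma}\label{count}
For each $C_0$ there are $C$ and $N_0$ such that, for $N\ge N_0$ and all $L$, the sums over admissible graphs satisfy
\[
\sum_{\ba}C_0^{|\ba|}N^{-|\ba|/2+\ex(\ba)/6}\le C^L,\qquad\sum_{\ex(\ba)>0}C_0^{|\ba|}N^{-|\ba|/2}\le\frac{C^L}N .
\]
If layers $0$ and $L$ are identified, with loops counted twice in degrees, the same holds with $C^L/\sqrt N$ in the second bound.
\end{lemma}

\begin{proof}
Consider first connected graphs with $|\ba|=s$. They have at most $s/3$ edges and bounded degrees. Exploring from a root, with at most $2N$ choices for the far end of each edge, we find that there are at most $LC^sN^{1+s/3}$ of them. As $\ex\le s/2$, those with $s\ge24$ contribute at most $L\sum_{s\ge24}C^sN^{1-s/12}\le CL/N$ to either sum.

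For $s<24$ there are at most $CLN^{s/2-e}$ connected graphs of excess $e$. So connected graphs contribute at most $CL$ to the first sum and $CL/N$ to the second.

The summands are multiplicative over components. Hence the full sums are at most $e^{CL}$ and $CLe^{CL}/N$. In the cyclic case the only change is that the excess is a multiple of $1/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
We first construct $R$ with
\begin{equation}\label{sph}
\E\phi_\lambda(YY^*)=g_\lambda^MR(u^\lambda)\qquad\text{for all }\lambda .
\end{equation}
The left-hand side is $\langle\E\rho(X_1)\cdots\E\rho(X_M)\rangle$. Insert $1=\Pi+(1-\Pi)$ between neighbouring factors and use \eqref{herm}. Each $\Pi$ splits the bracket into a product. We are left with the quantities
\[
P_{\ba}(u^\lambda)=\langle T_{\alpha_1}(1-\Pi)T_{\alpha_2}\cdots(1-\Pi)T_{\alpha_L}\rangle .
\]
By Lemma \ref{poly}, $P_{\ba}$ is a symmetric polynomial of degree at most $|\ba|/2$. The bracket vanishes if some vertex has odd degree. To see this, apply \eqref{cov} to the reflection of that coordinate, and use $\rho(O)\Pi=\Pi\rho(O)=\Pi$. Thus only admissible graphs contribute.

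For an interval $I\subset\{1,\dots,M\}$ of length $L$, let $c_{\ba}$ be the product of the corresponding coefficients in \eqref{herm}. With $\tilde P_{\ba}$ from Lemma \ref{extra}, define
\[
w_I=\sum_{\ba\text{ admissible}}c_{\ba}N^{-|\ba|/2}\tilde P_{\ba},\qquad R=\sum\prod_Iw_I .
\]
The last sum runs over all partitions of $\{1,\dots,M\}$ into intervals. Then \eqref{sph} holds. For Ginibre matrices, and also for $k=1$, only empty graphs contribute and $R=1$.

\emph{Intervals of length one.} By Lemmas \ref{coef}, \ref{extra} and \ref{count}, graphs of positive excess contribute $O(1/N)$ to $w_{\{m\}}$ in the norm $\|\cdot\|_A$. For a matching with $p$ edges, $\tilde P_\alpha$ is within $C^p/N$ of $e_2^p$ or of $0$, according to the two cases of Lemma \ref{coef}. If $2p\le N/k$, this follows from Lemma \ref{extra} applied to the difference. Otherwise it follows from the bound $C^p$ on both terms, since $N<2kp$. These errors sum to $O(1/N)$ by Lemma \ref{count}.

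At most a fraction $p^2/N$ of all $p$-tuples of entries repeat a row or a column. Adding these tuples completes the exponential series, and we get
\begin{equation}\label{w1}
\|w_{\{m\}}-e^{\kappa_me_2}\|_A\le C/N .
\end{equation}

\emph{Intervals of length $L\ge2$.} Consider the $l=\lfloor L/2\rfloor$ pairs $(\alpha_1,\alpha_2),(\alpha_3,\alpha_4),\dots$, and suppose that $d$ of them have no common vertex. By \eqref{dec} and Lemmas \ref{coef} and \ref{extra},
\[
\|\tilde P_{\ba}\|_A\le2^LC^{|\ba|}N^{-d}.
\]
Each of the other pairs contributes at least $1/2$ to the excess, so $d+2\ex(\ba)\ge l$. Hence $N^{-d}\le N^{-l/12+\ex(\ba)/6}$. Moreover $d\ge1$ unless $\ex(\ba)>0$. The two bounds of Lemma \ref{count} now give
\begin{equation}\label{wL}
\|w_I\|_A\le C^LN^{-\max\{1,\lfloor L/2\rfloor/12\}}.
\end{equation}

\emph{Summation.} Let $R_m$ be defined like $R$ for the first $m$ factors, with $R_0=1$. Then
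\[
R_m=\sum_{L=1}^mw_{\{m-L+1,\dots,m\}}R_{m-L}.
\]
We claim that $R_m=R_{m-1}e^{\kappa_me_2}(1+\varepsilon_m)$ on the polydisc, with $|\varepsilon_m|\le C/N\le1/2$. Suppose that $|\varepsilon_i|\le1/2$ for $i<m$. Then $|R_{m-L}/R_{m-1}|\le C_1^{L-1}$, with $C_1$ depending only on $k,K,A$. So \eqref{w1} and \eqref{wL} yield
\[
|\varepsilon_m|\le\frac CN+\sum_{L\ge2}C^LN^{-\max\{1,\lfloor L/2\rfloor/12\}}=O\Big(\frac1N\Big)
\]
for $N\ge N_0$, uniformly in $m$. This proves the claim, and \eqref{est} follows with $\varepsilon=\sum_m\log(1+\varepsilon_m)$.

\emph{The identity.} The functions $\phi_\lambda$ and $\Phi_j$ are normalised Jack polynomials with parameters $\tau$ and $1/\tau$. The dual Cauchy identity \cite[Chapters VI and VII]{Mac} therefore reads
\[
\prod_{a=1}^k\det[x_aI_N-S]=\sum_\lambda d_\lambda\,\phi_\lambda(S)\,\Phi_j(x),
\]
with constants $d_\lambda$. Here $\Phi_j$ belongs to the partition $\mu=(N-r_k,\dots,N-r_1)$. To find $d_\lambda$, put $S=I_N$ and use the binomial expansion \cite[Chapter XII]{FK},
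\[
\prod_a(1-x_a)^N=\sum_\mu\frac{m_\mu\,[-N]_\mu}{[1+\tau(k-1)]_\mu}\,\Phi_j(x),\qquad[s]_\mu=\prod_b(s-\tau(b-1))_{\mu_b}.
\]
In it $m_\mu$ is the dimension of the space $\mathcal P_\mu$ for complex ($\tau=1$) or quaternion ($\tau=2$) matrices of size $k$. By Weyl's formula, $m_\mu$ is a constant multiple of $\mathcal D(j)$. Together with \eqref{gnu} this gives
\[
d_\lambda=\mathrm{const}\cdot\mathcal D(j)\prod_a\frac{(-1)^{j_a}}{j_a!\,(n-j_a)!},\qquad g_\lambda=\prod_a\frac{(N+\tau(a-1))!}{j_a!}.
\]
The map $\lambda\mapsto j$ is a bijection onto the increasing tuples in $\{0,\dots,n\}^k$ with $\mathcal D(j)\ne0$. Put $S=YY^*$, use \eqref{sph} and symmetrise in $j$. This proves \eqref{main}, with a constant independent of the law of the entries, and also \eqref{Gin}.
\end{proof}

Theorem \ref{T2} reduces to \eqref{sph} once a Haar matrix has been inserted in front of $Y$.

\begin{proof}[Proof of Theorem \ref{T2}]
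Constants may now depend on $M$. Let $\mathsf S_\lambda$ be the irreducible polynomial representation of $GL_N(\mathbb C)$ with highest weight $\lambda$, and let $s_\lambda$ be its character. The dual Cauchy identity gives
\[
\prod_a\det[z_aI_N-Y]=\sum_\lambda b_\lambda(z)\,g_\lambda^{-M/2}s_\lambda(Y),\qquad b_\lambda(z)=(-1)^{|\lambda|}g_\lambda^{M/2}\frac{\det[z_a^{j_b}]}{V(z)}.
\]
For a random matrix $Z$ define the Gram matrix
\[
\Gamma[Z]_{\lambda\mu}=(g_\lambda g_\mu)^{-M/2}\,\E\, s_\lambda(Z)\overline{s_\mu(Z)},
\]
where $\mu$ ranges over the same partitions as $\lambda$. Then $\mathcal F(z,w)=\sum_{\lambda,\mu} b_\lambda(z)\Gamma[Y]_{\lambda\mu}\overline{b_\mu(w)}$. Schur orthogonality and \eqref{sph} give
\[
\int\Gamma[OY]\,dO=\diag(R(u^\lambda)).
\]
In particular $\mathcal F^G(z,w)=\sum_\lambda b_\lambda(z)\overline{b_\lambda(w)}$. We first prove that, in operator norm,
\begin{equation}\label{gram}
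\big\|\Gamma[Y]-\diag(R(u^\lambda))\big\|\le CN^{-1/2}.
\end{equation}

Let $Z_B=\prod_m(G_m+\sqrt NB_m)$, where each $B_m$ has rank at most $p\le N$ and norm at most $2k$. We claim that $\|\Gamma[Z_B]\|\le C^p$. The entry $\Gamma[Z_B]_{\lambda\mu}$ is the trace of the product of the $M$ operators
\[
(g_\lambda g_\mu)^{-1/2}\,\E\,(\mathsf S_\lambda\otimes\overline{\mathsf S_\mu})(G+\sqrt NB_m).
\]
The range of the first operator consists of vectors fixed by a subgroup $U(N-p)$ that fixes the range of $B_1$. Let $n_{\lambda\mu}$ be the dimension of the space of such vectors. By the branching rule, $n_{\lambda\mu}$ is at most the number of ways of passing from $\lambda$ to $\mu$ by removing $p$ horizontal strips and then adding $p$ horizontal strips. A strip has at most one box in each of the $k$ columns, so $\sum_\mu n_{\lambda\mu}\le4^{kp}$.

If $e$ is a unit highest weight vector, then $\Delta_\lambda(S)=e^*\mathsf S_\lambda(S)e$. Hence the map $\Xi\mapsto e^*\mathsf S_\lambda(\cdot)\,\Xi\,\mathsf S_\lambda(\cdot)^*e$ identifies the irreducible representation $\mathsf S_\lambda\otimes\overline{\mathsf S_\lambda}$ of $GL_N(\mathbb C)$ with $\rho$. A trace is bounded by the rank times any operator norm, so \eqref{TB} gives
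\[
\Gamma[Z_B]_{\lambda\lambda}=\Tr\big(T(B_1)\cdots T(B_M)\big)\le C^p .
\]
By the Cauchy--Schwarz inequality all entries obey this bound. Each row has at most $4^{kp}$ nonzero entries, and the claim follows. It also holds for $OZ_B$, which amounts to replacing $B_1$ by $OB_1$.

Let $\Gamma_{\ba}(O)$ be the Taylor coefficients of $\Gamma[OZ_B]$ in $B_1,\dots,B_M$. As in \eqref{herm} and Lemma \ref{coef},
\[
\Gamma[OY]=\sum_{\ba}c_{\ba}N^{-|\ba|/2}\Gamma_{\ba}(O),\qquad\|\Gamma_{\ba}(O)\|\le C^{|\ba|}.
\]
Characters are invariant under conjugation, so we identify layers $0$ and $M$. Coordinate reflections show that only admissible cyclic graphs contribute, both at $O=I$ and after integration over $O$. Those of positive excess contribute $O(N^{-1/2})$ by Lemma \ref{count}.

For a matching, the column indices of $\alpha_M$ and the row indices of $\alpha_1$ are disjoint. Let $E$ and $E'$ be their coordinate subspaces. Since $s_\lambda(O'OZ_B)=s_\lambda(OZ_BO')$, Lemma \ref{rot} applies to $J=\Gamma_{\ba}$. It bounds $\Gamma_{\ba}(I)-\int\Gamma_{\ba}\,dO$ by $C^{|\ba|}/N$. Summing with Lemma \ref{count} proves \eqref{gram}.

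It remains to show that the probability weights $|b_\lambda(z)|^2/\mathcal F^G(z,z)$ concentrate at $u^\lambda=q$. Order the points so that $|z_1|\le\dots\le|z_k|$. Put
\[
\omega_a(i)=|z_a|^{2i}(N!/i!)^M,\qquad0\le i\le N .
\]
This sequence is maximal at $i_a=\min\{N,\lfloor|z_a|^{2/M}\rfloor\}$, and comparing consecutive terms gives
\[
\omega_a(i_a)=\prod_{i=1}^N\max\{|z_a|^2,i^M\},\qquad\omega_a(i)\le\omega_a(i_a)\exp\Big(-\frac1N\binom{|i-i_a|}2\Big).
\]
The Schur polynomial in $b_\lambda$ is a sum of at most $N^C$ monomials, each bounded by $\prod_a|z_a|^{N-r_a}$. Hence $|b_\lambda(z)|^2\le N^C\prod_a\omega_a(N-r_a)$.

For a lower bound we use \cite{AS}. The squared moduli of the eigenvalues of $G_1\cdots G_M$ are distributed, as a set, like independent variables $\chi_1,\dots,\chi_N$, where $\chi_i$ is a product of $M$ independent Gamma variables of shape $i$. In particular $\E\log\chi_i\ge M(\log i-1/i)$. Jensen's inequality and rotation invariance of the spectrum give
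\[
\log\mathcal F^G(z,z)\ge\sum_{a,i}\E\max\{\log|z_a|^2,\log\chi_i\}\ge\sum_a\log\omega_a(i_a)-C\log N .
\]
It follows that $\max_a|u_a^\lambda-q_a|\le C\sqrt{\log N/N}$ outside a set of weight $1/N$. By \eqref{est},
\[
\sum_\lambda|b_\lambda(z)|^2\,\big|R(u^\lambda)-e^{M\kappa e_2(q)}\big|^2\le C\,\frac{\log N}N\,\mathcal F^G(z,z).
\]
The theorem follows from this bound, \eqref{gram} and the Cauchy--Schwarz inequality.
\end{proof}

\section{Large-$N$ and large-$M$ asymptotics:\\ local limits and moment Lyapunov exponents}

Since $R$ is a polynomial and $\Phi_\zeta$ is entire in $\zeta$, the residue theorem turns \eqref{main} into
\begin{equation}\label{int}
F(x)=\mathrm{const}\oint\!\cdots\!\oint R(1-\zeta/N)\,\mathcal D(\zeta)\,\Phi_\zeta(x)\prod_{a=1}^k\frac{\Gamma(\zeta_a-n)\,d\zeta_a}{\Gamma(\zeta_a+1)^{M+1}}
\end{equation}
for $x_a>0$. The contours surround $0,\dots,n$, and the constant does not depend on the law of the entries. Put $\hat n=n+1$ and substitute $\zeta=\hat nt-\frac12$. Define
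\begin{gather*}
\chi(t)=\frac{t^{M+1}}{t-1},\qquad\mathcal E(z)=\frac{\Gamma(z+\frac12)}{\sqrt{2\pi}\,(z/e)^z},\\
S(t)=t\log\chi(v)+(t-1)\log(t-1)-(M+1)t\log t+Mt .
\end{gather*}
Then $S'(v)=0$, and with $b=M\hat n\log(\hat n/N)=O(M)$,
\begin{equation}\label{f}
\frac{x_0^{\zeta}\,\Gamma(\zeta-n)}{\Gamma(\zeta+1)^{M+1}}=\mathrm{const}\cdot e^{-bt}f(t),\qquad f(t)=e^{\hat nS(t)}\frac{\mathcal E(\hat n(t-1))}{\mathcal E(\hat nt)^{M+1}} .
\end{equation}
In this section constants may also depend on $y$, on the range of $\xi$, on $\gamma$, and on $M$ when $M$ is fixed. For fixed $M$ we use the curve \eqref{curve} as a contour, following \cite{LWZ}.

\begin{prop}\label{contour}
In cases {\rm(a)} and {\rm(b)} of Theorem \ref{T3}, the $t$-contour can be chosen inside $|t|\le3$ and symmetric about the real axis, so that on its upper half
\[
|f(t)e^{-\hat nS(v)}|\le\begin{cases}Ce^{-cMN|t-v|^2}&\text{in case {\rm(a)}},\\ Ce^{-cN|t-v|^3}&\text{in case {\rm(b)}},\end{cases}
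\]
for some $c>0$. Moreover $fe^{-\hat nS}\to1$ uniformly on the part of the contour in a fixed neighbourhood of $v$.
\end{prop}

\begin{proof}
On the curve \eqref{curve} we have $t-1=e^{i(M+1)\varphi}\sin\varphi/\sin(M\varphi)$. Its upper half is therefore the zero set, in the upper half-plane, of
\begin{equation}\label{vert}
\frac{\partial\re S}{\partial\im t}=(M+1)\arg t-\arg(t-1).
\end{equation}
Since $s\cot s$ decreases on $(0,\pi)$, the function $\re t(\varphi)$ has negative derivative for $0<\varphi<\pi/(M+1)$. On this arc $\chi$ is positive, and $\chi'$ vanishes only at the end points. So $\chi$ increases with $\re t$. Along the arc,
\[
\frac{d\re S}{d\re t}=\log\frac{\chi(v)}{\chi(t)}.
\]
Thus $v$ is the unique maximum of $\re S$ on the arc, and it is nondegenerate in case (a). For fixed $M$ in case (a) we take the curve itself.

In case (b) we have $S''(v)=0$ and $S'''(v)=-M^3/(M+1)$. We leave $v$ along a short segment in direction $e^{2\pi i/3}$, on which $\re S$ decreases cubically. At its end point \eqref{vert} is negative. We then go vertically up to the curve, and follow the curve to $0$. The function $\re S$ decreases all the way.

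If $M\to\infty$, then $y<1$ forces $\pi/2<(M+1)\arg v<\pi$, so that $\eta\asymp1/M$. We take the rectangle with corners $\pm i\eta$ and $1\pm i\eta$. On its upper side
\[
\re S''(t)=\re\frac1{t-1}-(M+1)\re\frac1t
\]
is nonpositive, and it is at most $-cM$ for $\re t\ge y/2$. Hence $\re(S(t)-S(v))\le-cM|t-v|^2$ on the whole side. By \eqref{vert}, on each vertical side $\re S$ exceeds its value at the corner by at most $\pi\eta$. So the same bound holds there.

It remains to control $\mathcal E$. Stirling's formula gives $|\log\mathcal E(z)|\le C/(1+|z|)$ for $\re z\ge0$. Therefore $\mathcal E(\hat nt)^{-M-1}=1+O(M/N)$ for $|t|\ge y/2$. For $|t|<y/2$ this factor is at most $e^{CM}$, which is absorbed by $e^{-cMN}$. For $\re t\le1$ and $\im t\ge0$, the reflection formula gives
\[
\mathcal E(\hat n(t-1))^{-1}=(1+e^{2\pi i\hat nt})\,\mathcal E(\hat n(1-t)).
\]
On this part of each contour, $\hat nt$ stays at a fixed distance from $\frac12+\mathbb Z$. So $\mathcal E(\hat n(t-1))$ is bounded on the contour. It tends to $1$ near $v$, where $\re t$ stays above $1$ or $\hat n\im t\to\infty$.
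\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Let $x_a=x_0e^{\epsilon\xi_a}$ with $\epsilon\to0$, and put $s_a=\epsilon(\zeta_a-Ny)$. The definition \eqref{Phi} gives
\[
\Phi_\zeta(x)=x_0^{\sum_a\zeta_a-\tau\binom k2}\,e^{\epsilon Ny\sum_a\xi_a}\,\Phi_{s/\epsilon}(e^{\epsilon\xi}).
\]
For the matrix $U\diag(e^{\epsilon\xi})U^*$, the logarithm of the $b$th squared Cholesky entry is $\epsilon(U\diag(\xi)U^*)_{bb}+O(\epsilon^2)$. Hence
\begin{equation}\label{lim}
|\Phi_{s/\epsilon}(e^{\epsilon\xi})|\le Ce^{C|s|},\qquad\Phi_{s/\epsilon}(e^{\epsilon\xi})\to H(s,\xi)\quad\text{locally uniformly in }s .
\end{equation}
By \eqref{est}, on the contours of Proposition \ref{contour},
\begin{equation}\label{amp}
R(1-\zeta/N)\,e^{-b\sum_at_a}=\exp\Big(M\kappa\,e_2(1-t)-b\sum_at_a+O(M/N)\Big).
\end{equation}
The explicit part of this exponent has gradient $O(M)$.

(a) Take $\epsilon=\pi/(N\eta)$, so that $s_a=\pi(t_a-y)/\eta+o(1)$. As in \cite{BH}, we split \eqref{int} according to the number $l$ of variables on the upper half of the contour. Write $t_a=v+\theta_a/\sqrt{MN}$ for these variables, and $t_a=\bar v+\theta_a/\sqrt{MN}$ for the others.

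We have $M\eta\asymp1$ and $M/\sqrt{MN}\to0$. Thus the values of \eqref{amp} at the different saddle configurations are comparable. The ratio of \eqref{amp} to its value at $\theta=0$ tends to $1$ and is at most $Ce^{C|\theta|}$. Also $s_a\to\pm i\pi$ and $|s|\le C(1+|\theta|)$.

Two variables in the same half differ in $\zeta$ by $\hat n(\theta_a-\theta_b)/\sqrt{MN}$, which is of order $\sqrt{N/M}\to\infty$. Two variables in different halves differ by $\pm2i\hat n\eta(1+o(1))$, which is of order $N/M$. After division by these orders, $\mathcal D(\zeta)$ is bounded by a fixed polynomial in $|\theta|$.

Proposition \ref{contour} now allows dominated convergence. The ratio $S''(v)/M$ has a nonzero limit, and $S'''=O(M)$ near $v$. So the variables in the upper half produce a nonzero multiple of
\[
\int_{\mathbb R^l}V(\theta)^{2\tau}e^{-|\theta|^2/2}\,d\theta>0,
\]
and likewise for the lower half. Up to a common factor, the $l$th term has order $(N/M)^{\tau l(k-l)}$. The terms with $l=\ell$ therefore dominate, and by symmetry they are all equal. For them \eqref{lim} gives $H(i\pi\sigma,\xi)$. The only factor depending on the law of the entries is $e^{M\kappa e_2(1-t)}$ at the saddle, where
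\[
e_2(1-t)=\ell(\ell-1)\re\big((1-v)^2\big)+\ell^2|1-v|^2 .
\]

(b) Take $\epsilon=1/(N\delta)$ and $t_a=v+\delta\theta_a$. Then $s_a=\theta_a+o(1)$ and $\hat n(S(t_a)-S(v))\to-\theta_a^3/3$. After division by a power of $\hat n\delta$, the factor $\mathcal D(\zeta)$ tends to $V(\theta)^{2\tau}$. At the saddle, $M\kappa e_2(1-t)=\binom k2\kappa/M$. Proposition \ref{contour} and \eqref{lim} give dominated convergence.

(c) We use \eqref{main} directly. For $\mathcal D(j)\ne0$ the polynomial $\Phi_j$ is homogeneous of degree $\sum_aj_a-\tau\binom k2$. Its coefficients are nonnegative and sum to one. Further,
\[
\frac{\pi_i}{\pi_0N^i}=\frac{n!}{(n-i)!\,N^i}\cdot\frac{(-1)^i}{(i!)^{M+1}},
\]
where the first factor is bounded and tends to $1$ for fixed $i$. The factor $R(1-j/N)$ is bounded, and for fixed $j$ it equals $e^{\binom k2M\kappa}(1+o(1))$. Dominated convergence gives the claim.

(d) Put $j_a=j_0+l_a$ in \eqref{main}. From $\pi_{i+1}/\pi_i=-(n-i)/(i+1)^{M+1}$ we obtain, for each fixed integer $h$,
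\[
x_*^{h}\,\pi_{j_0+h}/\pi_{j_0}\to(-1)^he^{-\gamma h^2/(2y)}.
\]
The second differences of $\log|\pi_i|$ are at most $-(M+1)/\hat n$. So the left-hand side is bounded by $Ce^{-ch^2}$.

Cauchy's estimate and \eqref{est} give $\nabla\varepsilon=O(1)$. Hence the ratio of $R(1-j/N)$ to its value at $l=0$ is at most $e^{C|l|}$. For fixed $l$ it equals
\[
\exp\Big(-\gamma\kappa(k-1)(1-y)\sum_al_a+o(1)\Big).
\]
By homogeneity of $\Phi_j$, this factor is cancelled by the shift in the definition of $x_a$. Finally $\mathcal D(j)=\mathcal D(l)$ and $\Phi_j(e^\xi)=e^{j_0\sum_a\xi_a}\Phi_l(e^\xi)$, with $|\Phi_l(e^\xi)|\le Ce^{C|l|}$. Dominated convergence completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
The limit exists because the expectation is submultiplicative in $M$. Diagonalise $YY^*$ with decreasing eigenvalues and apply the Cauchy--Binet formula in the definition of $\phi_\lambda$. This gives
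\[
\int\prod_a|\det O_{[r_a]}|^2\,dO\;\prod_a\|\wedge^{r_a}Y\|^2\le\phi_\lambda(YY^*)\le\prod_a\|\wedge^{r_a}Y\|^2,
\]
where $O_{[r]}$ is the leading $r\times r$ block of $O$. The integral is positive and does not depend on $M$. By \eqref{sph} and \eqref{est}, the limit therefore equals $\log g_\lambda+\kappa e_2(u^\lambda)+O(1/N)$. Insert \eqref{gnu} and $u^\lambda=r/N+O(1/N)$.
\end{proof}

\end{document}
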